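# The Exact Memory Cost of Competing With Markov Predictors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite-state machine that must predict every individual sequence almost as well as the best order-$L$ Markov predictor can keep one saturated counter for each context. We determine how much of this table is needed, for the 0–1 loss and deterministic state transitions. For binary sequences, the optimal asymptotic regret with $K$ states is $(\frac14+o(1))(2^{2L+1}/K)^{1/2^L}$ as $K\to\infty$. The table is therefore asymptotically optimal only for $L\le1$. Its number of states exceeds the minimum by a factor that tends to $2^{2^L-L-1}$, the number of de Bruijn sequences of order $L+1$, which amounts to almost one bit per counter. More generally, we find the exact constant for every finite alphabet and every balanced synchronizing context machine, in terms of the number of spanning trees of its graph. We also determine the binary regret to within an absolute factor for all $K$ and $L$. The earlier bounds differed by a factor exponential in $L$.**

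***Index Terms*—De Bruijn graph, finite-state prediction, individual sequences, Monge–Ampère measure, sandpile group, saturated counter, universal prediction.**

## I. Introduction

A predictor with unlimited memory can asymptotically match the best order-$L$ Markov predictor on every individual sequence [5]. With $K$ states a positive regret remains. Meron and Feder [12] showed that for binary sequences and $L=0$ the smallest regret is exactly $1/(2K)$, attained by a saturated counter with randomized predictions. For $L\ge1$ they used a table of such counters, indexed by the last $L$ symbols. Two-level branch predictors are organized in the same way [15].

Since each counter is optimal by itself, one may expect the table to be optimal too. However, all the counters are driven by one sequence, and this sequence also selects the counter to be updated. We therefore ask: how much of the table is redundant?

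Consider $L=2$. Every visit to a context changes its counter by $\pm1$, and visits to the contexts $01$ and $10$ alternate. Hence the parity of the sum of these two counters is determined by the current context and need not be stored. Saturation destroys this relation, but a different treatment of overflow preserves it at no cost in regret. The larger task is to identify all savings of this kind and to prove that no machine, of whatever structure, can save more. Our results are the following.

1) For binary sequences and fixed $L$, the least number of states that attains regret $\epsilon$ is
$$(1+o(1))\,2^{2L+1}(4\epsilon)^{-2^L},\qquad \epsilon\to0.$$
The table of [12] uses asymptotically $2^{2^L-L-1}$ times as many.

2) For an alphabet of size $m$ and a balanced synchronizing machine with $N$ contexts, the least number of states is
$$(1+o(1))\,\frac NT\left(\frac{m}{(m-1)!}\right)^{N}\left(\frac{m-1}{2m\epsilon}\right)^{N(m-1)},$$
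where $T$ counts the spanning trees of the context graph with a given root.

3) For binary sequences and all $K,L\ge1$, the optimal regret lies between $\frac1{21}K^{-1/2^L}$ and $\sqrt2\,K^{-1/2^L}$. Most of the saving in 1) is already attained with counters whose size does not grow with $L$.

Section II sets the notation and Section III reviews earlier work. The first two results are proved in Section IV and the third in Section V. Section VI lists the questions that remain.

## II. Definitions and Notation

Let $A$ be an alphabet of size $m\ge2$. A *context machine* $G$ has a set $V$ of $N$ contexts, an initial context $v_0$, and a transition $v\mapsto va$ for each $a\in A$. We write $vw$ for the context reached from $v$ by the word $w$, and regard the pairs $(v,a)$ as the edges of a directed graph. We assume two properties throughout.

- $G$ is *balanced*: exactly $m$ edges enter each context.
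- $G$ is *synchronizing*: for each $u\in V$ there is a word $\omega_u$ with $v\omega_u=u$ for all $v$.

The order-$L$ Markov machine, whose context is the last $L$ symbols, has both properties. Its graph is the de Bruijn graph. We put $n_0=\max_u|\omega_u|$, and let $T$ be the number of spanning trees of $G$ oriented toward $v_0$.

A *table* $\theta$ predicts $a$ in context $v$ with probability $\theta(v,a)$. The set $\Theta\subset\mathbb R^{V\times A}$ of tables is a product of $N$ simplices. It is parallel to the space
$$H=\Big\{y\in\mathbb R^{V\times A}:\ \sum_a y(v,a)=0\text{ for all }v\Big\},$$
whose dimension is $d=N(m-1)$. Norms are Euclidean, volumes are $d$-dimensional, and $B_r$ is the closed ball of radius $r$ about the origin of $H$.

A *$K$-state predictor* $U$ has an initial state $s_0$ and deterministic, time-invariant transitions $s\mapsto sa$. In state $s$ it predicts $a$ with probability $p(s,a)$. It is not told the context. A *configuration* is a pair $x=(s,v)$ reachable from $x_0=(s_0,v_0)$ under the rule $xw=(sw,vw)$.

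For $w=a_1\cdots a_n$, let $(s_t,v_t)=xa_1\cdots a_t$. The expected number of errors that $U$ makes in excess of $\theta$ is
$$\operatorname{reg}_\theta(x,w)=\sum_{t=1}^n\big[\theta(v_{t-1},a_t)-p(s_{t-1},a_t)\big].$$
As in [12], the *asymptotic expected regret* (AER) is
$$R(U)=\limsup_{n\to\infty}\ \max_{|w|=n}\ \max_{\theta\in\Theta}\ \frac1n\operatorname{reg}_\theta(x_0,w).$$
By linearity, restricting $\theta$ to deterministic tables gives the same value. Let $K(\epsilon)$ be the least number of states of a predictor with $R(U)\le\epsilon$. Finally, put
$$\beta=\frac{2m}{m-1},\qquad C_G=\frac NT\left(\frac m{(m-1)!}\right)^N\beta^{-d}.\tag{1}$$

## III. Previous Results

Let $R_L(K)$ be the infimum of the AER over predictors with at most $K$ states, for binary sequences and the order-$L$ Markov machine. Here $N=2^L$. It was proved in [12] that $R_0(K)=1/(2K)$ and that, for $K\ge N$,
$$\frac1{2^{L+2}\lceil K^{1/N}\rceil}\le R_L(K)\le\frac1{2\lfloor(K/N)^{1/N}\rfloor}.\tag{2}$$
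The upper bound comes from the table of $D$-state counters, which has $ND^N$ states and AER at most $1/(2D)$. The two sides of (2) have the same exponent, but their ratio is at least $2^{L+1}$. We know of no later improvement of either side. Extensions of some results of [12] to larger alphabets are reported there to appear in Meron's thesis, which we have not consulted.

For general sequential decisions, Lehrer and Solan [9] showed that finite automata can attain arbitrarily small regret. Lu and Lu [11] bounded the required number of states in order of magnitude. Finite-memory prediction under the self-information and square-error losses was studied further in [8] and [4], and the probabilistic setting is surveyed in [2].

We use several existing ideas. The analysis of a machine through its cycles comes from [14], [12], and the comparison with a randomized table comes from the gap argument of [12]. Apart from its treatment of overflow, our predictor is gradient ascent with lazy projection [16]. The volume estimate in our converse follows the Alexandrov–Bakelman–Pucci method. See [3] for its use in isoperimetric problems and [7], [13] for versions on lattices and periodic graphs. In Section V we use Levine's computation of the sandpile group of the de Bruijn graph [10].

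## IV. The Optimal Number of States

### A. The Lattice of Counts

Let $e_{v,a}$ be the standard basis vectors of $\mathbb R^{V\times A}$, and let $\bar e_{v,a}$ be their orthogonal projections on $H$. Then
$$\sum_a\bar e_{v,a}=0,\qquad |\bar e_{v,a}|^2=\frac{m-1}m.$$
The *count* $c_v(w)$ is the sum of these projections over the edges traversed when $w$ is read from $v$. All counts lie in the lattice $M$ generated by the $\bar e_{v,a}$. The coordinates of its elements are multiples of $1/m$.

An *integer circulation* is a vector in $\mathbb Z^{V\times A}$ whose inflow equals its outflow at each context. Let $\Lambda\subset M$ be the projection of the group of integer circulations. We write $\det\Lambda$ for the volume of its fundamental cell.

*Lemma 1:* For any $v,v'\in V$, the set $\{c_v(w):vw=v'\}$ is exactly one coset of $\Lambda$. The quotient $M/\Lambda$ is isomorphic to the sandpile group of $G$ and has order $T$. Consequently,
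$$C_G=\frac{N\operatorname{vol}\Theta}{\beta^d\det\Lambda}.\tag{3}$$

*Proof:* The edge multiplicities of two walks from $v$ to $v'$ differ by a circulation. Conversely, take the multiplicities of one such walk, add any integer circulation, and then add a large multiple of the all-ones vector. The all-ones vector is a circulation because $G$ is balanced, and it projects to zero. The resulting multiplicities are positive, so by Euler's theorem they belong to a walk from $v$ to $v'$. This proves the first claim.

The map $e_{v,a}\mapsto\mathbf 1_{va}-\mathbf 1_v$ sends $\mathbb Z^{V\times A}$ onto the group $\mathbb Z^V_0$ of integer vectors with zero sum. Its kernel consists of the circulations. The integer vectors that project to zero in $H$ are generated by the vectors $\sum_ae_{v,a}$, whose images under this map are the columns of the Laplacian of $G$. Hence $M/\Lambda$ is isomorphic to $\mathbb Z_0^V$ modulo these columns.

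The columns sum to zero by balance, so we may delete column $v_0$ and coordinate $v_0$. What remains is the cokernel of the reduced Laplacian, which is by definition the sandpile group. Its order is $T$ by the matrix-tree theorem (see [10, Sec. 3]).

Finally, one simplex has volume $\sqrt m/(m-1)!$, and the projection of $\mathbb Z^m$ on the zero-sum hyperplane has cell volume $1/\sqrt m$. Thus $\det\Lambda=Tm^{-N/2}$, and (3) follows. □

### B. The Cyclically Saturated Table (CST)

By Lemma 1, a predictor that knows the context needs only one count vector out of every $T$. We now keep the counts bounded without leaving their coset.

Fix $\epsilon>0$ and an integer $q\ge1$, and put $h=\beta\epsilon$. For $c\in H$ define
$$\phi(c)=\max_{\theta\in\Theta}\Big[\langle\theta,c\rangle-\frac{|\theta|^2}{2h}\Big].\tag{4}$$
The maximizer is
$$\theta_c(v,a)=h\max\{c(v,a)-\lambda_v,0\},$$
where $\lambda_v=\lambda_v(c)$ is the unique number for which row $v$ sums to one.

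The state of the CST is a pair $(v,c)$, initially $(v_0,0)$. The CST predicts according to $\theta_c(v,\cdot)$. On reading $a$, it performs three steps.

1) Add $\bar e_{v,a}$ to $c$.
2) As long as some symbol $a'$ satisfies $c(v,a')\le\lambda_v(c)-q$, add $q\bar e_{v,a'}$ to $c$.
3) Replace $v$ by $va$.

*Theorem 1:* For every $q$, the CST has AER at most $\epsilon$. For $q=T$ it has at most $(1+O(\epsilon))C_G\epsilon^{-d}$ states.

*Proof:* Fix $\theta\in\Theta$ and let $W(c)=\phi(c)-\langle\theta,c\rangle$. Then $W(0)\le0$, and $W\ge-N/(2h)$ everywhere. By strong concavity, the expression maximized in (4) is at most $\phi(c)-|\theta'-\theta_c|^2/(2h)$ at any $\theta'\in\Theta$. Therefore
$$\phi(c+y)\le\phi(c)+\langle\theta_c,y\rangle+\frac h2|y|^2,\qquad y\in H.$$
Since $h|\bar e_{v,a}|^2/2=\epsilon$, the regret of one prediction satisfies
$$\theta(v,a)-\theta_c(v,a)\le\epsilon+W(c)-W(c+\bar e_{v,a}).\tag{5}$$

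Consider one addition in step 2), and lower $\lambda_v$ by $q/m$. The difference $c(v,a')-\lambda_v$ grows by $q$ and stays nonpositive, while all the other differences are unchanged. Thus $\theta_c$ does not change, and step 2) terminates. Since $\theta_c(v,a')=0$, the change in $W$ is
$$q\langle\theta_c-\theta,\bar e_{v,a'}\rangle=-q\,\theta(v,a')\le0.$$
Summing (5), we find that the regret on $n$ symbols is at most $\epsilon n+N/(2h)$.

It remains to count the states. For a given context, $c$ stays in one coset of $\Lambda+qM$. For $q=T$ this lattice equals $\Lambda$, by Lemma 1. In every state, each number $c(v,a)-\lambda_v$ is within $q$ of $\theta_c(v,a)/h$. Hence $c$ lies within distance $q\sqrt{mN}$ of the projection of $h^{-1}\Theta$ on $H$. This region contains $(1+O(h))h^{-d}\operatorname{vol}\Theta/\det\Lambda$ points of any coset of $\Lambda$. Multiplying by $N$ and using (3) completes the proof. □

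### C. Lower Bound

*Theorem 2:* We have $\liminf_{\epsilon\to0}\epsilon^dK(\epsilon)\ge C_G$. Hence $K(\epsilon)=(1+o(1))C_G\epsilon^{-d}$.

We first describe the plan of the proof. Each state of an arbitrary predictor is assigned a position in $\Theta$. Near a typical table, the predictor is forced to count exactly: short words with different counts lead to different configurations (Lemma 4). On the other hand, the regret bound limits how fast the position can move as the count changes. Many counts therefore have positions in one small ball (Lemma 6). Averaging over the center of the ball gives the theorem.

Let $U$ be any predictor with $R(U)\le\epsilon$. The *position* of a state $s$ is the table $P(s)$ given by
$$P(s)(u,a)=p(s\omega_u,a).$$
Define the *slack*
$$\sigma_\theta(x,w)=\epsilon|w|-\operatorname{reg}_\theta(x,w).$$
Here we allow $\theta$ to be any real array whose rows sum to one. The slack is additive along a walk. For $x=(s,v)$ and $y\in H$, it satisfies
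$$\sigma_{\theta+y}(x,w)=\sigma_\theta(x,w)-\langle y,c_v(w)\rangle,\tag{6}$$
$$\frac1m\sum_{a\in A}\sigma_\theta(x,a)=\epsilon.\tag{7}$$
A cycle can be repeated indefinitely, so $R(U)\le\epsilon$ implies
$$\sigma_\theta(x,w)\ge0\qquad\text{whenever }xw=x\text{ and }\theta\in\Theta.\tag{8}$$
We say that $x$ *covers* $\theta$ if $\sigma_\theta(x,w)\ge0$ for all words $w$. The tables covered by $x$ form a closed convex set.

*Lemma 2:* For every configuration $x$ and every $\theta\in\Theta$, there is a word $w$ such that $\sigma_\theta(x,w)\le0$ and $xw$ covers $\theta$.

*Proof:* By (8), deleting a cycle from a walk does not increase its slack. So $\sigma_\theta(x,\cdot)$ attains its minimum at some $w$. The empty word shows that the minimum is nonpositive. By minimality, no continuation of $w$ has negative slack. □

*Lemma 3:* Let $x=(s,v)$, let the rows of $\theta$ sum to one, and suppose that $\sigma_\theta(x,w)\ge-b\epsilon$ for all $|w|\le n+n_0+1$. Then, for $|w|\le n$,
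$$|\sigma_\theta(x,w)|\le C\epsilon,\qquad|p(sw,\cdot)-\theta(vw,\cdot)|\le C\epsilon,\qquad|P(sw)-\theta|\le C\epsilon,$$
where $C$ depends only on $G$, $n$ and $b$.

*Proof:* The function $g(w)=b+\sigma_\theta(x,w)/\epsilon$ is nonnegative on words of length at most $n+n_0+1$. By (7), $g(wa)\le m(g(w)+1)$ in this range. By induction, $g$ is bounded there by a constant, which gives the first estimate. The identity
$$p(sw,a)-\theta(vw,a)=\epsilon\,[g(wa)-g(w)-1]$$
gives the second estimate for all $|w|\le n+n_0$. Applying it to the words $w\omega_u$ gives the third. □

*Lemma 4:* Fix $\eta>0$ and integers $J,n$. The following holds for all $\epsilon$ below a threshold that depends only on $G,\eta,J,n$. Suppose that all entries of $\theta\in\Theta$ are at least $\eta$, and that at most $J$ configurations cover $\theta$. Then one of them, $x=(s,v)$, satisfies
$$|w|,|w'|\le n,\quad xw=xw'\quad\Longrightarrow\quad c_v(w)=c_v(w').$$

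*Proof:* Form a directed graph on the configurations that cover $\theta$. It is nonempty by Lemma 2. From each vertex, and for each word of length at most $n$, read that word and then continue to a covering configuration by Lemma 2. Draw an arc to the configuration reached. By Lemma 3, the word that realizes an arc has slack at most $C\epsilon$.

Choose $x$ in a strongly connected component that no arc leaves, and let $w,w'$ be as in the statement. After the arc that begins with $w$, we can return to $x$ along at most $J-1$ further arcs. So there is a word $w''$ with $xww''=x$ and $\sigma_\theta(x,ww'')\le JC\epsilon$. Then $w'w''$ is also a cycle at $x$. Since $\sigma_\theta(x,w)\ge0$ and $\sigma_\theta(x,w')\le C\epsilon$, its slack is at most $(J+1)C\epsilon$.

If a cycle has count $c\ne0$, then $\theta+\eta c/|c|$ belongs to $\Theta$. By (6) and (8), the slack of this cycle at $\theta$ is at least $\eta|c|\ge\eta/m$. When $(J+1)C\epsilon<\eta/m$, both $ww''$ and $w'w''$ must therefore have count zero. Hence $c_v(w)=c_v(w')$. □

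We next bound the speed at which positions can move. Read independent uniform symbols from a context $v$ until the first return to $v$. Let $\tau$ be the length of this excursion and let $\xi\in\Lambda$ be its count. The tail of $\tau$ decays exponentially. Since $G$ is balanced, its stationary distribution is uniform, so each context is visited once on average during the excursion. The running count is a martingale. It follows that
$$E\tau=N,\qquad E\xi=0,\qquad E\,\xi\xi^{\mathsf T}=\frac1m\sum_{u,a}\bar e_{u,a}\bar e_{u,a}^{\mathsf T}=\frac1mI_H.\tag{9}$$

Fix a half-open fundamental parallelepiped $\Pi$ of $\Lambda$. For a convex function $\Gamma$ and a set $S$, let $\partial\Gamma(S)$ be the set of all subgradients of $\Gamma$ at points of $S$.

*Lemma 5:* For every $\delta>0$ there is a positive integer $\ell=\ell(G,\delta)$ with the following property. If $\gamma>0$, and $\Gamma:H\to\mathbb R$ is convex and satisfies
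$$E\,\Gamma(z+\xi)\le\Gamma(z)+\gamma N\qquad\text{for all }z\in H,\tag{10}$$
then every translate $S$ of the closure of $\ell\Pi$ satisfies
$$\operatorname{vol}\partial\Gamma(S)\le(1+\delta)(\gamma\beta)^d\,\ell^d\det\Lambda.$$

Lemma 5 is proved in the Appendix.

*Lemma 6:* For $0<\delta\le1$ and $r>0$ there are constants $b=b(G,\delta)$ and $n=n(G,\delta,r)$ with the following property. If $x=(s,v)$ covers $\theta$, then there are at least
$$(1+2\delta)^{-d-1}\,\frac{C_G}{\operatorname{vol}\Theta}\operatorname{vol}B_r\tag{11}$$
words $w$ of length at most $n$ that have distinct pairs $(vw,c_v(w))$ and satisfy $|P(sw)-\theta|\le(r+b)\epsilon$.

It is essential that $b$ does not depend on $r$.

*Proof:* Write $c=c_v$, and call $w$ *closed* if $vw=v$. Define
$$F(w)=\frac{\sigma_\theta(x,w)}\epsilon+\delta|w|+\delta|c(w)|^2.$$
All three terms are nonnegative. By (7), appending a uniform symbol increases $F$ on average by exactly
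$$\gamma=1+\delta+\delta\,\frac{m-1}m\le1+2\delta.$$
The function $F$ grows at most quadratically in $|w|$, and hitting times in $G$ have exponential tails. We may therefore apply optional stopping at such times.

*Step 1: A convex function.* For $z\in\Lambda$, let $\psi(z)$ be the minimum of $F$ over closed words with count $z$. Such words exist by Lemma 1, and the minimum is attained because $F(w)\ge\delta|w|$. Appending a random excursion to a minimizing word gives
$$E\,\psi(z+\xi)\le\psi(z)+\gamma N.$$
Let $\Gamma$ be the convex envelope of $\psi$. That is, $\Gamma(z)$ is the infimum of $\sum_i\alpha_i\psi(z_i)$ over finite convex combinations $z=\sum_i\alpha_iz_i$ of points of $\Lambda$. It is finite and nonnegative. For each such combination,
$$E\,\Gamma(z+\xi)\le\sum_i\alpha_iE\,\psi(z_i+\xi)\le\sum_i\alpha_i\psi(z_i)+\gamma N.$$
Thus $\Gamma$ satisfies (10).

*Step 2: Contact points.* For $y\in B_r$, consider
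$$F_y(w)=F(w)-\langle y,c(w)\rangle\ \ge\ \delta|w|-\frac{r^2}{4\delta}.$$
Let $w_y$ minimize $F_y$ over closed words, and put $z_y=c(w_y)$. The affine function $F_y(w_y)+\langle y,\cdot\rangle$ lies below $\psi$ and equals it at $z_y$. Hence $y$ is a subgradient of $\Gamma$ at $z_y$.

Comparison with the empty word gives $F_y(w_y)\le0$. Therefore $|w_y|\le r^2/(4\delta^2)$ and $\delta|z_y|^2\le\langle y,z_y\rangle$. The last inequality implies $|y-2\delta z_y|\le|y|$. So the array
$$\theta^y=\theta+\epsilon(y-2\delta z_y)$$
satisfies $|\theta^y-\theta|\le r\epsilon$.

*Step 3: Slack after a contact point.* Let $t_0$ be the largest expected hitting time in $G$. Given any word $w$, extend $w_yw$ by uniform symbols until it is closed. The expected increase of $F_y$ is at most $\gamma t_0$, and the final value is at least $F_y(w_y)$. Hence $F_y(w_yw)-F_y(w_y)\ge-\gamma t_0$. Expanding the left-hand side and using (6), we obtain
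$$\frac{\sigma_{\theta^y}(xw_y,w)}\epsilon+\delta|w|+\delta|c(w)|^2\ge-\gamma t_0.$$
In particular, for all words $w$,
$$\sigma_{\theta^y}(xw_y,w)\ge-\epsilon\,(3t_0+|w|+|w|^2).\tag{12}$$

*Step 4: Counting.* Take $\ell$ from Lemma 5 and tile $H$ by translates of $\ell\Pi$. Call a tile *active* if it contains $z_y$ for some $y\in B_r$. The subgradients of $\Gamma$ on the active tiles cover $B_r$. By Lemma 5, the number of active tiles is at least
$$\frac{\operatorname{vol}B_r}{(1+\delta)(\gamma\beta)^d\ell^d\det\Lambda}.\tag{13}$$

Choose one $z_y$ in each active tile. For each $v'\in V$, the counts of words from $v$ to $v'$ form a coset of $\Lambda$, which has exactly $\ell^d$ points in the tile. By Lemma 1, each of these points equals $z_y+c(w)$ for some $w$ with $vw=v'$. The differences $c(w)$ that occur have norm at most the diameter of $\ell\Pi$, so they belong to a finite set. We may thus take $|w|\le n_1$, where $n_1$ depends only on $G$ and $\ell$.

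The resulting words $w_yw$ give $N\ell^d$ distinct pairs of context and count for each active tile. By (3) and (13), their total number is at least (11). Their lengths are at most $n_1+r^2/(4\delta^2)$. By (12) and Lemma 3,
$$|P(sw_yw)-\theta^y|\le b\epsilon,$$
where $b$ depends only on $G$ and $n_1$. Since $|\theta^y-\theta|\le r\epsilon$, the lemma follows. □

We can now prove Theorem 2.

*Proof:* Let $U$ have $K=K(\epsilon)$ states and AER at most $\epsilon$. By Theorem 1, $K\epsilon^d$ is bounded as $\epsilon\to0$. Fix $\delta,r,\eta,J$, and take $b,n$ from Lemma 6. Call $\theta\in\Theta$ *typical* if

- all its entries are at least $\eta$;
- any two of its rows are at distance at least $\eta$;
- at most $J$ configurations cover it.

The volume of the tables that violate one of the first two conditions tends to zero with $\eta$. By Lemma 3, the tables covered by $(s,v)$ lie within $C_0\epsilon$ of $P(s)$, where $C_0$ depends only on $G$. So the tables that violate the third condition have volume at most $NK\operatorname{vol}(B_{C_0\epsilon})/J$. This is $O(1/J)$, uniformly for small $\epsilon$.

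Let $\theta$ be typical and let $\epsilon$ be small. Choose $x=(s,v)$ by Lemma 4, and take the words provided by Lemma 6. We claim that they lead to distinct states of $U$. Indeed, suppose that $sw=sw'$. By Lemma 3,
$$|\theta(vw,\cdot)-\theta(vw',\cdot)|\le2C\epsilon<\eta,$$
so $vw=vw'$. Then $xw=xw'$, and Lemma 4 gives $c_v(w)=c_v(w')$. Hence $w=w'$.

Thus, for every typical $\theta$, the number of states with positions within $(r+b)\epsilon$ of $\theta$ is at least (11). Integrating over the typical tables gives
$$K\operatorname{vol}B_{(r+b)\epsilon}\ \ge\ (1+2\delta)^{-d-1}\,C_G\,\frac{\operatorname{vol}\{\theta\text{ typical}\}}{\operatorname{vol}\Theta}\operatorname{vol}B_r.$$
Let $\epsilon\to0$, and then let $J\to\infty$ and $\eta\to0$. We obtain
$$\liminf_{\epsilon\to0}\epsilon^dK(\epsilon)\ge(1+2\delta)^{-d-1}\Big(\frac r{r+b}\Big)^dC_G.$$
Finally, let $r\to\infty$ and then $\delta\to0$. □

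### D. The Class of Order-$L$ Markov Predictors

*Corollary 1:* For order-$L$ Markov predictors on $m$ symbols,
$$K(\epsilon)=(1+o(1))\,m^{2L+1}\left[\frac1{(m-1)!}\Big(\frac{m-1}{2m\epsilon}\Big)^{m-1}\right]^{m^L}.$$
In particular, for binary sequences and fixed $L$,
$$R_L(K)=\Big(\frac14+o(1)\Big)\Big(\frac{2^{2L+1}}K\Big)^{1/2^L},\qquad K\to\infty.$$

*Proof:* Here $N=m^L$. Let $Q$ be the transition matrix of the contexts under uniform symbols. All entries of $Q^L$ equal $1/N$, so $Q$ has the eigenvalue $1$ once and the eigenvalue $0$ with multiplicity $N-1$. By the matrix-tree theorem, $NT$ is the product of the nonzero eigenvalues of $m(I-Q)$. This gives the classical value $T=m^{N-L-1}$. Substitute it in (1). The second formula follows by inverting the first. □

For regret $1/(2D)$, the binary table of [12] has $ND^N$ states, whereas the minimum is $(1+o(1))ND^N/T$. The ratio $T$ equals $1,1,2,16,2048$ for $L=0,1,2,3,4$. In particular, the table is asymptotically optimal for $L=1$, where $R_1(K)\sim1/\sqrt{2K}$. The corollary also covers constant predictors on larger alphabets. For three symbols, the optimal regret is asymptotic to $1/\sqrt{6K}$.

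## V. Bounds That Are Uniform in the Order

Corollary 1 fixes $L$ and lets the counters grow. We now treat many counters of moderate size. In this section $m=2$, $L\ge1$, and $N=2^L$.

### A. The CST With Short Cycles

For $\epsilon=1/(2D)$ the CST has a simple form. Context $v$ holds the integer $k_v=c(v,1)-c(v,0)$, which moves up on a one and down on a zero. A one is predicted with probability $\frac12+k_v/D$, clipped to $[0,1]$. When $|k_v|$ reaches $D/2+q$, the counter jumps $q$ steps toward zero. An overflowing counter thus runs around a cycle of length $q$.

*Theorem 3:* Let $q=2^j$ with $1\le j\le L$, and let $D$ be a multiple of $q$. The CST attains AER at most $1/(2D)$ with at most
$$Nq\,2^{-N(1-1/q)}(D+2q)^N$$
states.

*Proof:* The regret bound is Theorem 1. Levine [10, Th. 1.3] proved that the sandpile group of the binary de Bruijn graph with $2^L$ vertices is
$$\bigoplus_{i=1}^{L-1}(\mathbb Z/2^i\mathbb Z)^{2^{L-1-i}}.$$
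By Lemma 1, the index $I$ of $\Lambda+qM$ in $M$ therefore satisfies
$$\log_2I=\sum_{i=1}^{L-1}\min(i,j)\,2^{L-1-i}=\sum_{t=1}^j(2^{L-t}-1)=N(1-1/q)-j.$$
The coordinates $k_v$ identify $M$ with $\mathbb Z^N$, and they stay in a box with $D+2q$ integers on each side. Since $q$ divides $D+2q$, each coset of $\Lambda+qM$ has exactly $(D+2q)^N/I$ points in this box. One coset is used for each context. □

Compared with $ND^N$ states, the saving is at least
$$1-\frac1q-\log_2\Big(1+\frac{2q}D\Big)-\frac jN$$
bits per counter, with the same regret guarantee. For example, with eight-bit counters, $q=8$ and any $L\ge10$, the saving exceeds $0.78$ bit per counter.

### B. Lower Bound

*Theorem 4:* For all $K,L\ge1$,
$$R_L(K)\ge\frac{(NK)^{-1/N}}{2e^2}\ge\frac{K^{-1/N}}{21}.$$

The proof uses a sequence that looks like fair coin flips to the predictor, but is correlated with a randomly chosen table.

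*Proof:* Let a $K$-state predictor have AER at most $\epsilon$. Identify a table with the point $(\theta_u)=(\theta(u,1))$ of $[0,1]^N$, and measure volume in these coordinates. By Lemma 2, every table is covered. Hence some configuration $x$ covers a convex set $\mathcal C$ of volume at least $1/(NK)$.

Draw $\theta$ uniformly from $\mathcal C$, and generate symbols from $x$ as follows. Let $\tau_u\ge0$ be the first time at which the context is $u$.

1) At time $\tau_u$, let $\mu_u$ be the median of $\theta_u$, conditioned on the earlier symbols and on the coordinates revealed so far. Output a one if $\theta_u>\mu_u$ and a zero otherwise. Then reveal $\theta_u$.
2) At any other time, output an independent fair bit.

Given the past, the unrevealed coordinates are uniform on the corresponding section of $\mathcal C$. So at time $\tau_u$ the coordinate $\theta_u$ has a conditional density $f_u$, and every symbol is conditionally fair. The symbols are therefore independent fair bits.

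Let $g_u$ be the conditional mean of $|\theta_u-\mu_u|$ at time $\tau_u$. If the predictor assigns probability $p$ to a one, its regret on a symbol $a$ in context $u$ is $(2a-1)(\theta_u-p)$. The conditional mean of this regret is $g_u$ at the first visit to $u$, and zero at later visits. Since $x$ covers $\theta$,
$$\sum_uE\big[g_u\mathbf 1\{\tau_u\le t\}\big]\le\epsilon(t+1),\qquad t\ge0.$$
Put $\alpha=1-1/N$. Multiplying by $(1-\alpha)\alpha^t$ and summing over $t$ gives
$$\frac1N\sum_uE\big[g_u\alpha^{\tau_u}\big]\le\epsilon.\tag{14}$$

Each value $f_u(\theta_u)$ is a ratio of the volumes of two successive sections. The product of these values telescopes to $1/\operatorname{vol}\mathcal C$. A density with mean absolute deviation $g$ about some point has differential entropy at most $\ln(2eg)$, the entropy of the Laplace density. Using (14) and Jensen's inequality,
$$\frac1N\ln\operatorname{vol}\mathcal C\le\frac1N\sum_uE\ln(2eg_u)\le\ln(2e\epsilon)+\Big(\frac1N\sum_uE\tau_u\Big)\ln\frac1\alpha.\tag{15}$$

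For an irreducible aperiodic chain with transition matrix $Q$ and stationary distribution $\pi$, the random target lemma [1, Ch. 2] states that
$$\sum_u\pi_uE\tau_u=\sum_{t\ge0}(\operatorname{tr}Q^t-1)$$
from any starting point. Here $\pi$ is uniform, and $\operatorname{tr}Q^t=1$ for $t\ge1$ by the proof of Corollary 1. The sum is thus $N-1$.

Since $(N-1)\ln(1/\alpha)\le1$, (15) gives $\operatorname{vol}\mathcal C\le(2e^2\epsilon)^N$. This proves the first inequality. The second holds because $N^{1/N}\le\sqrt2$ when $N$ is a power of two, and $2\sqrt2\,e^2<21$. □

For $K\ge N$, the upper bound in (2) is at most $\sqrt2\,K^{-1/N}$. For $K<N$, this quantity exceeds the regret $1/2$ of random guessing. Consequently, for all $K,L\ge1$,
$$\frac1{21}\le K^{1/2^L}R_L(K)\le\sqrt2.$$
Theorem 4 also shows that no predictor with AER at most $1/(2D)$ saves more than $2\log_2e+2L/N$ bits per counter relative to $ND^N$ states.

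## VI. Conclusion and Summary

We have found the exact asymptotic number of states needed to compete with Markov predictors under the 0–1 loss, for every order and alphabet. The counts in different contexts obey congruences, described by the sandpile group of the context graph. Cyclic saturation preserves these congruences at no cost in regret, and Theorem 2 shows that asymptotically nothing more can be saved.

Two questions remain. The first concerns unbalanced context machines, such as general context trees, which our theorems do not cover. The second concerns the other order of limits, in which $L\to\infty$ first and the counters grow afterward. Theorems 3 and 4 place the best saving in that regime between $1$ and $2\log_2e\approx2.89$ bits per counter. We do not know whether it is exactly one bit.

## Appendix
## Proof of Lemma 5

We use the following standard facts [6, Ch. 1]. For a finite convex function $f$ on $H$, the formula $\mu_f(S)=\operatorname{vol}\partial f(S)$ defines a Borel measure, the Monge–Ampère measure. If $f$ is smooth, this measure has density $\det D^2f$. If convex functions $f_k$ converge to $f$ locally uniformly, then $\mu_{f_k}\to\mu_f$ weakly. In particular, $\limsup_k\mu_{f_k}(S)\le\mu_f(S)$ for compact $S$.

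Dividing $\Gamma$ by $\gamma$, we may take $\gamma=1$. Suppose that the lemma fails. Then there are counterexamples $\Gamma_\ell$ for arbitrarily large $\ell$, and we may assume that they all use excursions from the same context. Condition (10) is preserved by translation and, since $E\xi=0$, by subtracting an affine function. So we may assume that $S=\ell\overline\Pi$ and $\Gamma_\ell\ge0=\Gamma_\ell(0)$. The functions $f_\ell(z)=\ell^{-2}\Gamma_\ell(\ell z)$ then satisfy
$$E f_\ell(z+\xi/\ell)\le f_\ell(z)+N/\ell^2,\tag{16}$$
$$\mu_{f_\ell}(\overline\Pi)>(1+\delta)\beta^d\det\Lambda.\tag{17}$$

We first show that the $f_\ell$ are locally uniformly bounded. Let $Z_\ell$ be the sum of $\ell^2$ independent copies of $\xi/\ell$. Iterating (16) gives $Ef_\ell(Z_\ell)\le N$. By (9), $Z_\ell$ converges in distribution to a nondegenerate Gaussian vector.

Let $|z|\le r$. By convexity, $f_\ell\ge f_\ell(z)$ on a half-space whose boundary passes through $z$. This half-space contains a unit ball inside $B_{r+2}$, and hence one of a fixed finite family of balls of radius $1/2$. For large $\ell$, each ball of the family contains $Z_\ell$ with probability at least some $\rho(r)>0$. Therefore $0\le f_\ell(z)\le N/\rho(r)$. It follows that a subsequence of the $f_\ell$ converges locally uniformly to a convex function $f$.

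Let $\zeta\ge0$ be smooth with compact support. Multiplying (16) by $\ell^2\zeta$ and integrating gives
$$\int f_\ell(z)\,\ell^2\big[E\zeta(z-\xi/\ell)-\zeta(z)\big]\,dz\le N\int\zeta.$$
Outside the support of $\zeta$ the integrand is nonnegative, so we may restrict the integral to this support. By Taylor's formula, (9), and $E|\xi|^3<\infty$, the factor that multiplies $f_\ell$ converges uniformly to $\Delta\zeta/(2m)$. Hence, in the sense of distributions,
$$\Delta f\le2mN=\beta d.$$

Every mollification of $f$ is smooth and convex, and its Hessian has trace at most $\beta d$. By the arithmetic–geometric mean inequality, the determinant of this Hessian is at most $\beta^d$. Letting the mollifications converge to $f$ shows that $\mu_f\le\beta^d\operatorname{vol}$. Along our subsequence, then,
$$\limsup_\ell\mu_{f_\ell}(\overline\Pi)\le\mu_f(\overline\Pi)\le\beta^d\det\Lambda,$$
which contradicts (17). □
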